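# A Short Proof of the Convergence of Randomized SGDA under the NC-PŁ Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li, Yuan and Yao (2023) gave an almost sure convergence rate for Randomized Stochastic Gradient Descent Ascent (RSGDA) on minimax problems that are nonconvex in one variable and satisfy the Polyak–Łojasiewicz (PŁ) condition in the other. We give a short, self-contained proof of their theorem, with the same stepsize constants and without their monotonicity requirement. The geometry of the problem enters through two direct applications of the PŁ inequality. The proof needs no error bound, no stability theory for the maximizers and no martingale convergence theorem.

## 1 Introduction

Many learning tasks, including adversarial training and the training of generative adversarial networks, take the form

$$
\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n} F(x,y):=\mathbb E_z[f(x,y;z)], \tag{1}
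$$

where $z$ has distribution $\mathcal D$. We write $\phi(x):=\max_y F(x,y)$ for the primal function.

RSGDA, due to Sebbouh, Cuturi and Peyré (2022), tosses a coin at each iteration to choose between a descent step in $x$ and an ascent step in $y$. Liu et al. (2023) analyzed it in the NC-PŁ setting, where $F$ may be nonconvex in $x$ and is PŁ in $y$. Their main result, Theorem 2 of their paper, is an almost sure rate that controls $\nabla\phi$ and $\nabla F$ at the same iterate.

Besides a Lyapunov computation, their proof rests on three tools. First, it uses the implication from PŁ to an error bound (Karimi, Nutini and Schmidt 2016), which is proved by estimating the length of a gradient flow. Second, it uses the smoothness of $\phi$ (Nouiehed et al. 2019), which is proved through quadratic growth and stability of the set of maximizers. Third, it applies the theorem of Robbins and Siegmund (1971) twice, the second time with an auxiliary sequence of weighted averages.

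We prove the theorem without these tools. Our contributions are the following.

- We obtain the differentiability of $\phi$, a quadratic upper bound for $\phi$, and a comparison of $\nabla\phi$ with $\nabla_xF$ directly from the PŁ inequality. We never estimate the distance to a maximizer.
- We choose the weight in the Lyapunov function so that its decrease follows from completing one square. An elementary tail estimate then gives the almost sure rate, also for stepsizes that are not monotone.

Section 2 discusses earlier work, Section 3 fixes the setting, and Section 4 states the results. Appendix A contains the complete proof.

## 2 Related work

**PŁ condition in minimax optimization.** The condition goes back to Polyak (1963) and Łojasiewicz (1963). Nouiehed et al. (2019) showed that it makes the primal function smooth. Lyapunov functions of the form $\phi+C(\phi-F)$ come from Yang, Kiyavash and He (2020) and Yang et al. (2021). Liu et al. (2023) take $C=1/10$, and we take $C=1/3$. More recently, Ha (2026) showed that for SGDA a stepsize ratio of the order of the squared condition number is necessary in this setting.

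The conclusions of our Lemma 1 are known from this literature, and the error bound even gives (8) without the factor 2. What we offer is the direct derivation, which we have not seen elsewhere. The closest idea we know is that of Rankawat et al. (2026). They bound $\phi(x)$ by $F(x,\tilde y)+\|\nabla_yF(x,\tilde y)\|^2/(2\mu)$ at an auxiliary point $\tilde y$ to build a computable Lyapunov function, while citing Nouiehed et al. for smoothness.

We also use two standard devices. One is to prove differentiability by squeezing a function between two smooth ones (see Clausen and Strub 2020). The other is to bound the gradient of a nonnegative function by taking one gradient step (see Nesterov 2004).

**Almost sure rates.** The averaging argument used by Liu et al. originates in the analysis of SGD by Sebbouh, Gower and Defazio (2021). Sebbouh, Cuturi and Peyré (2022) applied it to RSGDA under strong concavity. Liu and Yuan (2022) isolated it as a deterministic lemma, and Weissmann (2026, Theorem 4.4.3) also derives the SGD rate from weighted summability. Our last step is the classical tail argument behind Olivier's theorem on monotone series, and we claim no novelty for it. See Combettes and Madariaga (2026) for stochastic extensions of that theorem. These works concern only the third of the tools listed above.

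## 3 Preliminaries

### 3.1 Notations

All norms are Euclidean. With $L_1$ and $\mu$ as in the assumptions below, put

$$
\kappa:=\frac{L_1}{\mu},\qquad L_2:=L_1+\frac{L_1\kappa}{2},\qquad G(x,y):=\phi(x)-F(x,y)\ge0 .
$$

### 3.2 Assumptions

**Assumption 1 (Smoothness).** $F$ is differentiable and $\nabla F$ is $L_1$-Lipschitz on $\mathbb R^{m+n}$, with $L_1>0$.

Integrating along a segment gives the usual consequence

$$
|F(u+w)-F(u)-\langle\nabla F(u),w\rangle|\le \tfrac{L_1}{2}\|w\|^2 . \tag{2}
$$

**Assumption 2 (Sampling).** At every $(x,y)$, we have $\mathbb E_z[\nabla f(x,y;z)]=\nabla F(x,y)$ and $\mathbb E_z\|\nabla f(x,y;z)-\nabla F(x,y)\|^2\le\sigma^2$.

**Assumption 3 (PŁ condition in $y$).** Each $F(x,\cdot)$ attains its maximum, and there is $\mu>0$ such that $\|\nabla_yF(x,y)\|^2\ge2\mu\,G(x,y)$ at every $(x,y)$.

**Assumption 4 (Lower bound).** There is $\phi_*\in\mathbb R$ with $\phi\ge\phi_*$.

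Liu et al. do not list Assumption 4, but their proof uses it when it normalizes $\phi(x_k)\ge0$. Like them, we need the bound only at the iterates. It cannot be dropped: $F(x,y)=x-y^2/2$ with exact gradients satisfies Assumptions 1–3, yet $\nabla\phi\equiv1$.

### 3.3 The algorithm

Fix a starting point $(x_0,y_0)$, a probability $p\in(0,1)$ and deterministic stepsizes $\alpha_k,\eta_k>0$. At iteration $k$, RSGDA draws $z_k\sim\mathcal D$ and tosses a coin, independently of each other and of the past. It then sets

$$
(x_{k+1},y_{k+1})=
\begin{cases}
\big(x_k-\alpha_k\nabla_xf(x_k,y_k;z_k),\ y_k\big)&\text{with probability }p,\\
\big(x_k,\ y_k+\eta_k\nabla_yf(x_k,y_k;z_k)\big)&\text{with probability }1-p.
\end{cases}
$$

We write $\mathbb E_k$ for the expectation given all samples and coins before iteration $k$.

## 4 Randomized stochastic gradient descent ascent

### 4.1 Motivation of the proof

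The usual analysis follows the maximizers of $F(x,\cdot)$ as $x$ moves. This takes work, because they need not be unique. We instead hold one maximizer $y^*$ fixed. When $x$ moves by $d$, the gradient in $y$ at $y^*$ is $O(\|d\|)$, so the PŁ inequality makes $y^*$ optimal up to $O(\|d\|^2)$. This is enough to differentiate $\phi$ and to bound it above by a quadratic.

The other quantity to control is $\nabla\phi-\nabla_xF$. It is a partial gradient of the nonnegative function $G$, so the quadratic upper bound controls it by the value of $G$. A second use of the PŁ inequality then controls it by $\nabla_yF$.

### 4.2 Convergence under NC-PŁ condition

We use the stationarity measure of Liu et al.,

$$
h_t:=\tfrac14\|\nabla\phi(x_t)\|^2+\tfrac{\kappa^2}{20}\|\nabla_yF(x_t,y_t)\|^2+\tfrac{11}{40}\|\nabla_xF(x_t,y_t)\|^2 .
$$

Our Lyapunov function and noise coefficients are

$$
V:=3(\phi-\phi_*)+G\ge0,\qquad V_k:=V(x_k,y_k),\qquad c_k:=4pL_2\alpha_k^2+\tfrac{1-p}{2}L_1\eta_k^2 .
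$$

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that for all $k\ge0$*

$$
\alpha_k\le\frac1{2L_2},\qquad 18\kappa^2\frac{p}{1-p}\,\alpha_k\le\eta_k\le\frac1{L_1}. \tag{3}
$$

*Then, for every $k\ge1$,*

$$
\frac p4\sum_{t<k}\alpha_t\,\mathbb E[h_t]\le V_0+\sigma^2\sum_{t<k}c_t . \tag{4}
$$

*If moreover $\sum_k\alpha_k=\infty$ and $\sum_k(\alpha_k^2+\eta_k^2)<\infty$, then*

$$
\min_{t<k}h_t=o\!\left(\frac1{\sum_{t<k}\alpha_t}\right)\quad\text{almost surely.} \tag{5}
$$

*Remarks.* Statement (5) is Theorem 2 of Liu et al. (2023), without their requirement that $\{\alpha_k\}$ be non-increasing.

Their proof also takes $L_2$ to be a Lipschitz constant of $\nabla\phi$, which can fail when $\kappa>2$. Indeed,

$$
F(x,y)=\tfrac\mu2(x^2-y^2)+\sqrt{L_1^2-\mu^2}\;xy
$$

satisfies Assumptions 1, 3 and 4 and has $\phi''=L_1\kappa>L_2$. Our proof does not use that claim, and it shows that the stepsize range (3) is valid as they stated it.

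The rates that Liu et al. derive for particular stepsizes follow as well.

**Corollary 1.** *Let Assumptions 1–4 hold. Put $\rho:=18\kappa^2p/(1-p)$ and $\bar\alpha:=\min\{1/(2L_2),\,1/(\rho L_1)\}$, and take $\eta_t=\rho\alpha_t$.*

1. *If $\alpha_t=\bar\alpha(t+1)^{-1/2-\epsilon}$ with $0<\epsilon<1/2$, then $\min_{t<k}h_t=o(k^{-1/2+\epsilon})$ almost surely.*
2. *If $\sigma=0$ and $\alpha_t\equiv\bar\alpha$, then $\min_{t<k}\mathbb E[h_t]=O(1/k)$.*
3. *If $\alpha_t\equiv\bar\alpha/\sqrt k$ in a run of $k$ steps, then $\min_{t<k}\mathbb E[h_t]=O(1/\sqrt k)$.*

## 5 Conclusion

The almost sure rate of RSGDA in the NC-PŁ setting follows from two applications of the PŁ inequality, one completed square and the tail of a convergent series. Lemma 1 below does not involve the algorithm, so it may also shorten the analysis of other descent ascent methods.

## Appendix A: Proofs in Section 4

**Lemma 1.** *Under Assumptions 1 and 3, $\phi$ is differentiable, and for all $x,d\in\mathbb R^m$, $y\in\mathbb R^n$ and $u,w\in\mathbb R^{m+n}$,*

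$$
\phi(x+d)\le\phi(x)+\langle\nabla\phi(x),d\rangle+\big(L_2-\tfrac{L_1}{2}\big)\|d\|^2, \tag{6}
$$

$$
G(u+w)\le G(u)+\langle\nabla G(u),w\rangle+L_2\|w\|^2, \tag{7}
$$

$$
\|\nabla\phi(x)-\nabla_xF(x,y)\|^2\le2\kappa^2\|\nabla_yF(x,y)\|^2 . \tag{8}
$$

**Proof.** Fix $x$ and a maximizer $y^*$ of $F(x,\cdot)$, so that $\nabla_yF(x,y^*)=0$. The PŁ inequality at $(x+d,y^*)$ and Assumption 1 give

$$
0\le\phi(x+d)-F(x+d,y^*)\le\frac{\|\nabla_yF(x+d,y^*)\|^2}{2\mu}\le\frac{L_1\kappa}{2}\|d\|^2 .
$$

Hence $\phi$ is differentiable at $x$, with $\nabla\phi(x)=\nabla_xF(x,y^*)$. Bounding $F(x+d,y^*)$ by (2) gives (6). Adding the bound (2) for $-F$ gives (7).

Now take $u=(x,y)$ and $w=-\nabla G(u)/(2L_2)$ in (7). The left side is nonnegative, so $\|\nabla G(u)\|^2\le4L_2G(u)$. By the PŁ inequality at $u$,

$$
\|\nabla\phi(x)-\nabla_xF(u)\|^2+\|\nabla_yF(u)\|^2=\|\nabla G(u)\|^2\le(\kappa^2+2\kappa)\|\nabla_yF(u)\|^2 .
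$$

Since $2\kappa-1\le\kappa^2$, this proves (8). ∎

**Proof of Theorem 1.**

*Step 1: One iteration.* Condition on the past, and write

$$
a:=\nabla_xF(x_k,y_k),\qquad b:=\nabla_yF(x_k,y_k),\qquad e:=\nabla\phi(x_k)-a .
$$

Then $\nabla_xV(x_k,y_k)=3a+4e$, and $\|e\|^2\le2\kappa^2\|b\|^2$ by (8). By Assumption 2, the two stochastic partial gradients have means $a$ and $b$, and second moments at most $\|a\|^2+\sigma^2$ and $\|b\|^2+\sigma^2$.

By (6) and (7), $V$ has a quadratic upper bound with coefficient $4L_2$. Since $4L_2\alpha_k\le2$, a descent step changes $V$ in expectation by at most

$$
\begin{aligned}
-\alpha_k\langle3a+4e,a\rangle+4L_2\alpha_k^2(\|a\|^2+\sigma^2)
&\le-\alpha_k\big(\|a\|^2+4\langle e,a\rangle\big)+4L_2\alpha_k^2\sigma^2\\
&=-\alpha_k\big(\|a+2e\|^2-4\|e\|^2\big)+4L_2\alpha_k^2\sigma^2\\
&\le-\alpha_k\big(\|a+2e\|^2-8\kappa^2\|b\|^2\big)+4L_2\alpha_k^2\sigma^2 .
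\end{aligned}
$$

An ascent step leaves $\phi$ unchanged. By (2) and $L_1\eta_k\le1$, it changes $V$ in expectation by at most

$$
-\eta_k\|b\|^2+\tfrac{L_1}{2}\eta_k^2(\|b\|^2+\sigma^2)\le-\tfrac{\eta_k}{2}\|b\|^2+\tfrac{L_1}{2}\eta_k^2\sigma^2 .
$$

Average the two bounds with weights $p$ and $1-p$. Since $(1-p)\eta_k/2\ge9p\alpha_k\kappa^2$ by (3),

$$
\mathbb E_k[V_{k+1}]+p\alpha_kr_k\le V_k+\sigma^2c_k,\qquad\text{where } r_k:=\|a+2e\|^2+\kappa^2\|b\|^2 . \tag{9}
$$

To compare $r_k$ with $h_k$, write $\nabla\phi(x_k)=(a+2e)-e$ and $a=(a+2e)-2e$. As $\|e\|\le\sqrt2\,\kappa\|b\|$, the triangle and Cauchy–Schwarz inequalities give $\|\nabla\phi(x_k)\|^2\le3r_k$ and $\|a\|^2\le9r_k$. Thus

$$
h_k\le\big(\tfrac34+\tfrac1{20}+\tfrac{99}{40}\big)r_k\le4r_k .
$$

*Step 2: Summation.* All terms in (9) are nonnegative, so by induction on $k$ they have finite expectations. Taking expectations, telescoping and using $h_k\le4r_k$ gives (4).

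If the stepsizes are square summable, the right side of (4) is bounded in $k$. By monotone convergence, $\sum_t\alpha_th_t$ has finite expectation, so it is finite almost surely. Fix an outcome for which it is finite, and put $A_k:=\sum_{t<k}\alpha_t$. For $k>N$,

$$
(A_k-A_N)\min_{t<k}h_t\le\sum_{t\ge N}\alpha_th_t .
$$

Since $A_k\to\infty$, we have $A_k/(A_k-A_N)\to1$ for each fixed $N$. Therefore

$$
\limsup_{k\to\infty}\,A_k\min_{t<k}h_t\le\sum_{t\ge N}\alpha_th_t .
$$

Letting $N\to\infty$ proves (5). ∎

**Proof of Corollary 1.** In each case $\alpha_t\le\bar\alpha$, so (3) holds. In case 1, the stepsizes are square summable and $\sum_{t<k}\alpha_t\ge k\alpha_{k-1}=\bar\alpha k^{1/2-\epsilon}$, so (5) gives the claim. For a constant stepsize $\alpha$, (4) gives

$$
\min_{t<k}\mathbb E[h_t]\le\frac{4V_0}{p\alpha k}+\Big(16L_2+\frac{2(1-p)}{p}L_1\rho^2\Big)\sigma^2\alpha ,
$$

which proves cases 2 and 3. ∎
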